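# Learning Within an Episode in Multi-User Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multi-User Contextual Cascading Bandit (MCCB) model of Park and Jia, $N$ users move through $H$-step sessions side by side, yet the existing algorithms update only when the episode ends. We ask how well a platform can learn while the sessions are still running. For finitely many contexts and click probabilities of order $1/H$, almost every instance has one of three types, determined by a linear-span test on the gradients of the times at which the optimal slates change arms. We propose Scouting with Backward Planning (SBP), whose regret on the three types is $O(\log N\log\log N)$, $O(N^{1/3})$ and $(\Gamma+o(1))\sqrt N$, plus $O(N/H)$. Here $\Gamma$ is the value of an explicit convex program. For long sessions, we prove that both the rate $N^{1/3}$ and the constant $\Gamma$ are optimal. Serving the same users one after another costs nearly logarithmic regret on all three types, so the polynomial rates are caused by simultaneity itself.

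## 1. Introduction

Cascading bandits (Kveton et al. 2015) describe users who scan a list until they click. Park and Jia (2025) extend them to advertising systems in which many sessions run at once, ads may be repeated, and clicks earn different rewards. An optimal slate opens with valuable ads that are rarely clicked and moves to cheaper, more reliable ones as the session runs out.

A large audience suggests economies of scale in learning. However, both algorithms of Park and Jia hold their estimate fixed during an episode, and both regret bounds contain a warm-up term proportional to $N$. Since the platform sees up to $N$ responses at every step, it could update as it goes. *Can one cohort of simultaneous users teach the platform how to serve that same cohort?*

The obstacle is that planning runs backward while information arrives forward. The right time to leave the current arm depends on arms that have not been shown yet. Three kinds of information must be distinguished.

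1. **Arms already shown.** Serving users optimally reveals their click rates at no cost.
2. **The next arm.** It is nearly optimal just before its turn. Showing it a fraction $\delta$ of the session early costs about $N\delta^2$ and leaves a timing loss of about $1/\delta$. These balance at $N^{1/3}$.
3. **Later arms.** They affect the current decision while still clearly suboptimal. Spending $X$ sessions' worth of displays on them costs about $X$ and leaves a loss of about $N/X$. These balance at $\sqrt N$.

### 1.1 Contributions

- We classify almost every instance into three types and give one algorithm, **SBP**, that attains the three rates above without knowing the type (Theorem 1).
- We prove local minimax lower bounds that match the rate $N^{1/3}$ and the **exact coefficient of $\sqrt N$** (Theorem 2).
- With a single context, the three types correspond to optimal slates with **one, two, and at least three distinct arms** (Proposition 3).
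- We show that both polynomial rates disappear when the users arrive sequentially (Proposition 4).

## 2. Related Work

**Cascading bandits** are usually analyzed across sessions. Vial et al. (2022) identify small click rates as the hard case, which motivates our scaling. Choi et al. (2025) study the role of list length, and Du et al. (2024) add state transitions.

**Parallel learning** has been studied through batched bandits (Perchet et al. 2016) and parallel contextual bandits (Chan et al. 2021). In the latter, worst-case regret matches sequential regret up to a burn-in term proportional to the batch size. With a whole episode as the batch, this term is linear in $N$. Silver et al. (2013) consider concurrent customer interactions. The closest formulation to ours is that of Dimakopoulou and Van Roy (2018), whose agents share data in real time during one episode. They show through examples and simulations that optimism can coordinate exploration poorly, but they do not determine optimal rates.

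**Dynamic pricing** shares our planning problem, since a long session resembles the sale of one unit before a deadline (Gallego and van Ryzin 1994). Den Boer and Zwart (2015) obtain polylogarithmic regret over consecutive seasons with parametric demand, and Avramidis and den Boer (2021) treat finite price sets. Our model corresponds to $N$ seasons that run simultaneously.

Several of our tools are borrowed. Keskin and Zeevi (2014) use the van Trees inequality for regret lower bounds. Graves and Lai (1997) express regret constants as allocation programs, and Wagenmaker et al. (2021) design experiments for a quadratic decision loss. Hao et al. (2020) show that exploration can be free when the optimal features span the parameter space. In our problem, each piece of information also has a deadline, and its price changes as the deadline approaches.

## 3. Problem Setting

### 3.1 Problem Formulation

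We consider one MCCB episode. Contexts belong to a finite set $\mathcal X\subset\mathbb R^d$. The users with context $x$ form a *segment* of size $\pi_xN+O(1)$, where $\pi_x>0$. At each of $H$ steps, every active user is shown an arm $k\in[K]$, with repetition allowed. A click absorbs the user and earns the known reward $e_k\in(0,1]$. The learner may randomize and may use all outcomes of earlier steps.

For a *pair* $q=(x,k)$, let $z_q=[x;\mathbf k]$, where $\mathbf k$ is the one-hot encoding of $k$. Given the past, displays produce independent clicks with probability

$$p_q=\sigma(z_q^\top\theta-\log H)=\frac{\mu_q}{H+\mu_q},\qquad \mu_q=\exp(z_q^\top\theta).$$

The offset can be absorbed into the arm intercepts, so this is the logistic model of Park and Jia. It keeps the probability of a click per session away from zero and one as $H$ grows. Only the projection of $\theta$ on $\operatorname{span}\{z_q\}$ matters, and we identify this span with $\mathbb R^D$.

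### 3.2 MDP Representation

The optimal values satisfy $V^*_{H+1}(x)=0$ and

$$V^*_h(x)=V^*_{h+1}(x)+\max_k p_{x,k}\bigl(e_k-V^*_{h+1}(x)\bigr).\tag{1}$$

Let step $h$ occupy the time interval $[(h-1)/H,h/H)$. A user is *active at time $t$* if active at the start of the step containing $t$. *Exposure* is user-time, so one display has exposure $1/H$. The continuous version of (1) is

$$-V_x'(t)=\varphi_x(V_x(t)),\qquad V_x(1)=0,\qquad \varphi_x(v)=\max_k\mu_{x,k}(e_k-v).$$

The *gap* of $q=(x,k)$ is

$$g_q(t)=\varphi_x(V_x(t))-\mu_q\bigl(e_k-V_x(t)\bigr)\ge0,$$

and $q$ is *optimal at $t$* if $g_q(t)=0$.

### 3.3 Performance Metric

We write $\operatorname{Regret}(\theta)$ for $\sum_{n=1}^N V_1^*(x_n)$ minus the learner's expected total reward.

**Remark 1.** Take one context, $e=(1,\tfrac12)$, and either $\mu=(1,1)$ or $\mu=(0.1,1)$. The two instances have different, uniquely optimal arms throughout the session. On one of them, any learner loses $\Omega(N/H)$ in the first step, and a learner that never updates within the episode loses $\Omega(N)$.

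## 4. Algorithm: SBP

### 4.1 Backward Planning and Switch Times

We use two nondegeneracy conditions.

- **(R1)** For every $x$ and $v\in[0,V_x(0)]$, at most two arms attain $\varphi_x(v)$. Only one does so at each endpoint.

Under (R1), each segment passes through a finite list of optimal arms with increasing click rates. We call each change of arm a *switch*.

- **(R2)** No two switches occur at the same time.

Order all switches as $0=t_0<t_1<\dots<t_M<1$. Switch $s$ moves segment $x(s)$ from pair $q_s^-$ to pair $q_s^+$. The times $t_s$ are locally analytic in $\theta$ (Lemma 1). Let $P_s$ be the set of pairs that are optimal somewhere in $[0,t_s]$, so that $P_s=P_{s-1}\cup\{q_s^+\}$. Define

$$a_s=\nabla_\theta t_s,\qquad L_s=\operatorname{span}\{z_q:q\in P_s\}.$$

- **(R3)** For each $s$, the truth values of "$a_s\in L_{s-1}$" and "$a_s\in L_s$" are constant near $\theta$.

**Definition 1.** An instance is *regular* if (R1)–(R3) hold. It has **type I** if $a_s\in L_{s-1}$ for all $s$, **type III** if $a_s\notin L_s$ for some $s$, and **type II** otherwise.

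**Proposition 1.** Lebesgue-almost every $\theta$ is regular.

### 4.2 The Scouting Program

The cheapest price of exposure to $q$ before switch $s$, and the cost coefficient of mistiming that switch, are

$$\gamma_{s,q}=\min_{t\le t_s}g_q(t),\qquad w_s=\tfrac12\pi_x\,\varphi_x(V_x(0))\,(\mu_{q_s^+}-\mu_{q_s^-}),\quad x=x(s).$$

For positive numbers $y_{s,q}$, put $I_s(y)=\sum_{r\le s}\sum_q y_{r,q}\,\mu_qz_qz_q^\top$ and

$$F(y;\theta)=\sum_{s,q}\gamma_{s,q}y_{s,q}+\sum_s w_s\,a_s^\top I_s(y)^{-1}a_s,\qquad \Gamma(\theta)=\inf_{y>0}F(y;\theta).\tag{2}$$

This program is convex. Its first term pays for exposure $\sqrt N y_{s,q}$, and its second pays for the remaining timing errors.

**Proposition 2.** Every type III instance has $0<\Gamma(\theta)<\infty$.

### 4.3 Parameter Estimation and Scheduling

A *probe* of $q=(x,k)$ with exposure $X$ shows arm $k$ to the active users of segment $x$ until exactly $\lceil XH\rceil$ displays are recorded. These outcomes form a *batch*. Probes run one at a time, in the order requested. All other users see their segment's *default* arm.

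Given one batch per pair, with exposure $X_q$ and click frequency $\hat p_q$, the *fit* is

$$\hat\theta=\arg\min_\vartheta\sum_qX_q\nu_q\Bigl(\log\frac{H\hat p_q}{1-\hat p_q}-z_q^\top\vartheta\Bigr)^2.\tag{3}$$

Unless stated otherwise, $\nu_q=1$ and each pair's largest completed batch is used.

**Algorithm 1 (Scouting with Backward Planning).** Set $\ell=\log N\log\log N$, $J=\lceil\log_4N^{1/3}\rceil$, $X_j=4^jN^{1/3}$ and $\eta=N^{-1/10}+H^{-1/2}$.

1. **Pilot.** With arbitrary defaults, probe every pair with exposure $\ell$ and fit $\tilde\theta$. If its type is II or III, repeat with exposure $N^{1/3}$ and replace $\tilde\theta$. Tildes denote quantities computed at $\tilde\theta$. Set each default to the first arm of its segment's list.
2. **Types I and II.** For each $s$, at time $(\tilde t_{s-1}+\tilde t_s)/2$, probe with exposure $N/\log N$ every pair that is then optimal under $\tilde\theta$.
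   - In type II only, continue for $j=0,\dots,J-1$: fit $\hat\theta$, wait until time $t_s(\hat\theta)-(J-j)/\sqrt{X_j}$, and probe $q_s^+$ with exposure $X_{j+1}$.
   - Fit $\hat\theta$ and set $\hat t_s=t_s(\hat\theta)$.
3. **Type III.** Let $\tilde y$ minimize $F(\cdot;\tilde\theta)$ over entries in $[1/\log N,\log N]$. Let $\tau_{s,q}$ minimize $\tilde g_q$ on $[0,\tilde t_s]$.
   - At time $\tau_{s,q}-\eta$, request probe $(s,q)$ of pair $q$ with exposure $\sqrt N\tilde y_{s,q}$.
   - When all probes $(r,q)$ with $r\le s$ have ended, pool them by pair, fit $\hat\theta$ with $\nu_q=\tilde\mu_q$, and set $\hat t_s=t_s(\hat\theta)$.
4. **Switching.** Change the default of $x(s)$ to $q_s^+$ at $T_s$, the first step boundary at which $\hat t_s$ is known and has been reached.

An instruction whose time has passed is executed immediately. If a fit is undefined or irregular, or changes the lists, switch order or type found by the first pilot, the algorithm shows arm 1 thereafter.

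**Remark 2 (Optimism is insufficient).** Suppose a learner replans at every step by inserting positive upper confidence bounds into (1), with bound one for an unseen arm. Take $e=(1,\tfrac12)$ and $\mu=(1,4)$. Before the last step, the optimistic continuation value is at least $\tfrac12$, so arm 2 is never shown. Yet arm 2 is optimal during the final $\tfrac14\log3$ of the session. The regret is therefore linear in $N$.

## 5. Regret Analysis of SBP

### 5.1 Assumptions

- **(A1) Fixed regular instance.** The contexts, proportions and rewards are fixed, and $\theta^\circ$ is regular.
- **(A2) Session length.** $N\to\infty$ and $H=H_N\ge\log^2N$.

Constants $c,C>0$ may depend on the objects in (A1), but not on $N$, $H$ or the policy.

### 5.2 Regret Bound of SBP

**Theorem 1.** Under (A1)–(A2), for every sequence $\theta_N\to\theta^\circ$, SBP satisfies

$$\operatorname{Regret}(\theta_N)\le O(N/H)+\begin{cases}O(\log N\log\log N)&\text{if }\theta^\circ\text{ has type I},\\ O(N^{1/3})&\text{if }\theta^\circ\text{ has type II},\\ (\Gamma(\theta^\circ)+o(1))\sqrt N&\text{if }\theta^\circ\text{ has type III}.\end{cases}$$

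### 5.3 Proof Outline

Up to $O(N/H)$, regret is the integral of the gaps of the displayed arms. It splits into probe costs and a loss of about $Nw_s(T_s-t_s)^2$ per switch. The span conditions identify the batches that control $T_s-t_s$. In type III, the two parts of the regret converge to the two terms of (2). Appendices A and B give the details.

## 6. Optimality of SBP

### 6.1 Regret Lower Bound

**Theorem 2.** Under (A1)–(A2), let $\rho=N^{-1/4}\log N$. Every sequence of policies, even one that knows $\theta^\circ$, satisfies for large $N$

$$\sup_{\|\theta-\theta^\circ\|_\infty\le\rho}\operatorname{Regret}(\theta)\ge-O(N/H)+\begin{cases}cN^{1/3}&\text{if }\theta^\circ\text{ has type II},\\ (\Gamma(\theta^\circ)-o(1))\sqrt N&\text{if }\theta^\circ\text{ has type III}.\end{cases}$$

Thus the local minimax regret is $\Theta(N^{1/3})$ in type II when $H/N^{2/3}\to\infty$. It is $(1+o(1))\Gamma(\theta^\circ)\sqrt N$ in type III when $H/\sqrt N\to\infty$. The proof, in Appendix C, turns an arbitrary policy's behavior near a switch into a test or an estimate of the switch time.

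### 6.2 Special Case: A Single Context

Suppose there is one context and the optimal slate uses arms $1,\dots,m$ in that order. Let $\Delta_i$ be the time spent on arm $i$, and put $v_s=V(t_s)$ and $\varphi_0=\varphi(V(0))$.

**Proposition 3.** A regular single-context instance has type I if $m=1$, type II if $m=2$, and type III if $m\ge3$. In the last case,

$$\Gamma=\sum_{i=3}^m\ \min_{0<Y_1\le\dots\le Y_{i-2}}\ \sum_{s=1}^{i-2}\left[(\mu_i-\mu_{s+1})(v_s-v_{s+1})Y_s+\frac{\varphi_0(\mu_{s+1}-\mu_s)\Delta_i^2}{2\mu_iY_s}\right].$$

For $m=3$, this gives $\Gamma=\Delta_3\sqrt{2\varphi_0(\mu_2-\mu_1)(\mu_3-\mu_2)(v_1-v_2)/\mu_3}$.

### 6.3 Comparison with Sequential Users

**Proposition 4.** Suppose the $N$ users arrive one per episode, with every segment represented among any $B$ consecutive users for a fixed $B$. Under (A1)–(A2), there is one algorithm with regret $O(\log N\log\log N+N/H)$ along every sequence $\theta_N\to\theta^\circ$, whatever the type.

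All propositions are proved in Appendix D.

## 7. Numerical Illustration

The following values are computed from the formulas above. Take $e=(1,\tfrac34,\tfrac12)$ and $\mu=(1,2,4)$. The switches occur at $t_1=1-\tfrac34\log2\approx0.480$ and $t_2=1-\tfrac14\log2\approx0.827$, and $\Gamma\approx0.048$. Just before moving from arm 1 to arm 2, the platform should give arm 3 an exposure of about $0.048\sqrt N$.

Now let $d=1$ and add segments whose rates are $u$ times these, using contexts $x=\log u$. The learner does not know that the context coefficient equals one.

| Multipliers $u$ | Initial optimal arms | Type |
|---|---|---|
| $1$ | $1$ | III |
| $1,\ 0.1$ | $1,3$ | III |
| $1,\ 0.1,\ 0.01$ | $1,3,3$ | II |
| $1,\ 0.1,\ 0.01,\ 0.3$ | $1,3,3,2$ | I |

In the second row, arm 3 is shown at no cost, but its intercept is confounded with the context effect. The third segment separates the two, and the fourth supplies arm 2.

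## 8. Conclusion

Within-episode learning makes the regret per user vanish in a single MCCB episode. The rate depends on whether the information behind each switch arrives before it, at it, or after it. Deliberate exploration of clearly suboptimal arms on the scale $\sqrt N$ is needed in the last case, and program (2) prescribes its amount, audience and timing.

Our results are asymptotic and assume finitely many contexts. We do not claim a matching lower bound for type I, or the best coefficient of $N/H$ when that term dominates.

## Appendix A. Preparatory Lemmas

Let $S_x(t)=\exp(-\int_0^t\mu^*_x)$, where $\mu_x^*$ is the rate of the currently optimal arm. For $x=x(s)$, put $\kappa_s=(\mu_{q_s^+}-\mu_{q_s^-})\varphi_x(V_x(t_s))$.

**Lemma 1 (Switch structure).** If (R1)–(R2) hold at $\theta^\circ$, the following hold uniformly on a ball $U$ around it.

(i) Conditions (R1)–(R2) persist, the lists and switch order are constant, each $t_s$ is analytic, and $g_q$ is Lipschitz in $(t,\theta)$.

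(ii) $g_q(t)\ge c\operatorname{dist}(t,\{g_q=0\})$, where the distance to the empty set is one.

(iii) The gap of $q_s^+$ just before $t_s$, and that of $q_s^-$ just after it, equal $\kappa_s|t-t_s|(1+O(|t-t_s|))$.

(iv) $w_s=\tfrac12\pi_xS_x(t_s)\kappa_s$ for $x=x(s)$.

*Proof.* Since $c(e_{\max}-v)\le\varphi_x(v)\le C(e_{\max}-v)$ on $[0,e_{\max}]$, we have $c\le -V_x'\le C$. Grönwall's inequality makes $V_x$, and hence $g_q$, Lipschitz in $(t,\theta)$.

The strict inequalities between arms at the endpoints and crossings persist under small perturbations. By linearity in $v$, they determine the lists. Crossing values are rational in the rates. The time needed to move from value $v$ down to $v'$ on an arm is $\mu^{-1}\log\frac{e-v'}{e-v}$. This proves (i).

As a function of $v$, the gap is convex and piecewise linear. It either has a positive minimum or leaves its zero set with slope of magnitude $\mu_{q_s^+}-\mu_{q_s^-}$ for the adjacent switch $s$. Composing with $V_x$ gives (ii) and (iii).

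Finally, $\frac{d}{dt}\varphi_x(V_x(t))=\mu_x^*\varphi_x(V_x(t))$ between switches. Hence $S_x(t)\varphi_x(V_x(t))$ is constant, which gives (iv). ∎

For regular $\theta^\circ$, shrink $U$ so that the relations in (R3) are constant on it. Below, $\theta\in U$. If user $n$ is shown pair $q_n(t)$ at time $t$, define

$$\mathcal L=\sum_n\int_0^1\mathbf 1\{n\text{ is active at }t\}\,g_{q_n(t)}(t)\,dt\le CN.$$

**Lemma 2 (Integrated gaps).** Every policy satisfies $\operatorname{Regret}(\theta)=\mathbb E\mathcal L+O(N/H)$.

*Proof.* Since $Hp_q=\mu_q+O(1/H)$, recursion (1) is an Euler scheme with local error $O(H^{-2})$ for a Lipschitz equation. Thus $V_h^*(x)=V_x((h-1)/H)+O(1/H)$. The Bellman gap

$$G_h(q)=\max_jp_{x,j}(e_j-V^*_{h+1})-p_q(e_k-V^*_{h+1})$$

therefore equals the integral of $g_q$ over step $h$, up to $O(H^{-2})$. For an active user, the expected reward plus the expected next value is $V_h^*-G_h(q)$. Telescope over steps and sum over users. ∎

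**Lemma 3 (Active users).** Let $A_x(t)$ count the active users of segment $x$. Under every policy:

(a) With probability at least $1-Ce^{-cN}$, we have $A_x(t)\ge cN$ for all $x$ and $t$.

(b) For each fixed $t$, $\ \mathbb E|A_x(t)-N\pi_xS_x(t)|\le C\bigl(\sqrt{N\,\mathbb E\mathcal L}+\sqrt N+N/H\bigr)$.

*Proof.* Generate a click when an independent uniform variable $U_{n,h}$ is at most the displayed pair's click probability. A user whose variables all exceed $\max_qp_q$ is never absorbed. These events are independent and have probability at least $\exp(-\max_q\mu_q)$. Hoeffding's inequality gives (a).

For (b), use the same variables to run a reference policy that shows an arm optimal at the start of each step. Its active count is binomial with mean $N\pi_xS_x(t)+O(1+N/H)$. A user's status can differ between the runs only if a non-reference display meets a variable $U_{n,h}\le C/H$. So the expected number of differing users is at most $C$ times the expected non-reference exposure.

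For $0<b\le1$, steps within distance $b$ of a switch carry exposure at most $CN(b+1/H)$. By Lemma 1(ii), the remaining non-reference exposure is at most $C\mathcal L/b$. Optimize over $b$. ∎

Consider a batch of exposure $X\ge\ell$, consisting of a predetermined number $n\ge XH$ of independent outcomes. Put $\xi=(\hat p-p)/(p(1-p))$. Call the batch *typical* if

$$\sqrt X|\xi|\le u_N:=(\log N)^{1/2}(\log\log N)^{1/4}.$$

**Lemma 4 (Estimation).** Let $\theta\to\theta^\circ$ and let $N$ be large.

(a) $\mathbb E\xi=0$ and $\mathbb E\xi^2\le(1+\mu/H)^2/(X\mu)$. A batch is typical with probability at least $1-N^{-3}$, and then $\log\frac{H\hat p}{1-\hat p}-z^\top\theta=\xi+O(\xi^2)$.

(b) For a fit with $c\le\nu_q\le C$, put $\chi^2=\sum_qX_q\xi_q^2\mathbf 1\{\text{batch }q\text{ is typical}\}$. Then $\mathbb P(\chi>u)\le Ce^{-cu^2}$ for all $u>0$. If all batches are typical, then $\hat\theta\in U$ and $|z_q^\top(\hat\theta-\theta)|\le C\chi/\sqrt{X_q}$ for every $q$.

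(c) If all batches are typical and $a_s\in\operatorname{span}\{z_q:q\in P\}$ throughout $U$, then $|t_s(\hat\theta)-t_s(\theta)|\le C\chi/\sqrt{\min_{q\in P}X_q}$.

*Proof.* The variance of $\xi$ is $1/(np(1-p))$, and $p(1-p)=(\mu/H)(1+\mu/H)^{-2}$. Bernstein's inequality gives $\mathbb P(\sqrt X|\xi|>u)\le2e^{-cu^2}$ for $u\le\sqrt X$. Since $u_N=o(\sqrt\ell)$ and $u_N^2/\log N\to\infty$, both probability claims follow. The log-odds error is exactly $\log(1+(1-p)\xi)-\log(1-p\xi)$, which completes (a).

The fit (3) is an orthogonal projection in the weighted norm. Hence $\sum_qX_q(z_q^\top(\hat\theta-\theta))^2\le C\chi^2$. In particular, $\|\hat\theta-\theta\|=O(u_N/\sqrt\ell)=o(1)$, proving (b). For (c), integrate $a_s$ along the line from $\theta$ to $\hat\theta$, writing it as a bounded combination of the $z_q$ with $q\in P$. ∎

## Appendix B. Total Regret of SBP

*Proof of Theorem 1.* Write $\theta=\theta_N$. Let each probe read its outcomes from its own independent Bernoulli sequence. This preserves the law of the process and defines each batch even if its probe never finishes.

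Let $\mathcal G$ be the event that Lemma 3(a) holds and all batches used in fits are typical. There are $O(\log N)$ such batches, and the sizes of the later ones are fixed by the pilots. Thus $\mathbb E[\mathcal L\mathbf 1_{\mathcal G^c}]=o(1)$. All pathwise bounds below are on $\mathcal G$, and costs are integrated over $\mathcal G$.

A probe of exposure $X$ takes time at most $CX/N+2/H$. The pilots therefore cost $O(\ell+N/H)$ in type I and $O(N^{1/3}+N/H)$ otherwise, including the arbitrary defaults. They identify the correct lists, order and type.

In each case we will show that $T_s-t_s=o(1)$. After the pilots, a default arm is then suboptimal only between $T_s$ and $t_s$. By Lemma 1(iii), the *timing loss* of switch $s$ is at most

$$\tfrac12(1+o(1))\,\kappa_s\,A_{x(s)}(\min\{T_s,t_s\})\,(T_s-t_s)^2.\tag{4}$$

**Type I.** The midpoint probes last $o(1)$ and begin within $o(1)$ of the true midpoints. They display optimal arms, cost nothing, and end before $t_s$. Every pair in $P_{s-1}$ then has a batch of exposure $N/\log N$. Lemma 4(c) gives

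$$|T_s-t_s|\le C\chi\sqrt{\log N/N}+1/H.$$

The expectation of (4) is $O(\log N+N/H)$.

**Type II.** The midpoint probes are again free. Fix $s$. For $0\le j\le J$, let $R_j$ be the error of $t_s(\hat\theta)$ after $j$ probes of $q_s^+$ in the inner loop, and put $b_j=(J-j)/\sqrt{X_j}$. Since $a_s\in L_s$, Lemma 4(c) gives $|R_j|\le C\chi_j/\sqrt{X_j}$, where $\chi_j$ has the tail bound of Lemma 4(b).

The inner probes and the final rounding take total time $\Lambda=O(N^{-1/3}+J/H)$. Induction over their starting times gives

$$-|R_J|\le T_s-t_s\le\max_{0\le j\le J}(R_j-b_j)_++\Lambda.\tag{5}$$

All these operations occur within $o(1)$ of $t_s$, so different switches do not interfere.

Probe $j+1$ begins no earlier than $t_s-|R_j|-b_j$, and its arm is optimal just after $t_s$. The expected cost of the inner probes is therefore at most

$$C\sum_{j<J}X_{j+1}\frac{J-j+1}{\sqrt{X_j}}\le C\sqrt{X_J}\sum_{i\ge1}(i+1)2^{-i}=O(N^{1/3}).$$

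The tail bound also gives $\mathbb E[(R_j-b_j)_+^2\mathbf 1_{\mathcal G}]\le CX_j^{-1}e^{-c(J-j)^2}$. By (5), the expectation of (4) is at most

$$\frac{CN}{X_J}\sum_{i\ge0}4^ie^{-ci^2}+CN\Lambda^2=O(N^{1/3}+N/H).$$

The last step uses $J^2=O(H)$.

**Type III.** The second pilot gives $\|\tilde\theta-\theta\|=O(u_NN^{-1/6})=o(\eta)$. All probes together take time $O(N^{-1/2}\log N+1/H)=o(\eta)$. So probe $(s,q)$ runs within $2\eta$ of $\tau_{s,q}$ and ends before $t_s-\eta/2$. The probes cost at most

$$\sqrt N\sum_{s,q}\tilde y_{s,q}(\tilde\gamma_{s,q}+C\eta)+O(1/H)\le\sqrt N\sum_{s,q}\tilde\gamma_{s,q}\tilde y_{s,q}+o(\sqrt N)+O(N/H).\tag{6}$$

Here we used $\sqrt{N/H}\log N\le N/H+\log^2N$.

Fix $s$. Put $Y_q=\sum_{r\le s}\tilde y_{r,q}$, $\tilde I=\sum_qY_q\tilde\mu_qz_qz_q^\top$ and $\varepsilon=N^{-1/4}\log^2N$. The pooled batches have exposure $\sqrt NY_q\ge\sqrt N/\log N$. Thus $|\xi_q|$ and $\|\hat\theta-\theta\|$ are $O(\varepsilon)$. Solving (3) and applying Lemma 4(a) gives

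$$\hat\theta-\theta=\tilde I^{-1}\sum_qY_q\tilde\mu_qz_q\xi_q+O(\varepsilon^2\log^2N).$$

Expand $t_s$ to first order and replace $a_s$ by $\tilde a_s$. We obtain

$$T_s-t_s=Z_s+O(N^{-2/5}+1/H),\qquad Z_s=\tilde a_s^\top\tilde I^{-1}\sum_qY_q\tilde\mu_qz_q\xi_q=O(\varepsilon).$$

Conditional only on typical pilot outcomes, the $\xi_q$ are independent and centered. Hence

$$\mathbb E[Z_s^2\mid\text{pilots}]\le(1+o(1))\,N^{-1/2}\,\tilde a_s^\top\tilde I^{-1}\tilde a_s.\tag{7}$$

Let $t'=t_s-C\varepsilon$, with $C$ large enough that $t'\le T_s$. The loss (4) is at most

$$\tfrac12(1+o(1))\kappa_sA_{x(s)}(t')Z_s^2+o(\sqrt N)+O(N/H).$$

Together with (6), this first gives the crude bound $\mathbb E\mathcal L=O(\sqrt N\log^4N+N/H)$. By Lemma 3(b), replacing $A_x(t')$ with $N\pi_xS_x(t')$ then changes the expectation by at most

$$C\varepsilon^2\bigl(N^{3/4}\log^2N+N/\sqrt H\bigr)=o(\sqrt N)+O(N/H).$$

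Combine (6), (7) and Lemma 1(iv), noting that $w_s/\tilde w_s\to1$:

$$\mathbb E\mathcal L\le(1+o(1))\sqrt N\,\mathbb E\bigl[F(\tilde y;\tilde\theta)\mathbf 1\{\text{pilots are typical}\}\bigr]+o(\sqrt N)+O(N/H).$$

Every fixed $y>0$ is eventually feasible in Step 3. Thus $F(\tilde y;\tilde\theta)\le F(y;\tilde\theta)=F(y;\theta^\circ)+o(1)$, uniformly over typical pilots. Take the infimum over $y$. Lemma 2 completes all three cases. ∎

## Appendix C. Proof of the Lower Bounds

*Proof of Theorem 2.* By Lemma 2, it suffices to bound $\mathbb E\mathcal L$. The quantities $t_s,a_s,\gamma_{s,q},\kappa_s,w_s$ and $I_s$ are evaluated at $\theta^\circ$ unless an argument is shown.

**Type II.** Choose $s$ with $a_s\notin L_{s-1}$, and choose $b\perp L_{s-1}$ with $b^\top a_s=1$. Let $\delta=N^{-1/3}$ and $\theta'=\theta^\circ+\delta b$. Then $t_s(\theta')=t_s+\delta+O(\delta^2)$. We may assume $\mathbb E_{\theta^\circ}\mathcal L\le N^{1/3}$, since otherwise we are done.

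Consider the outcomes of the steps completed by time $t_s+\delta$. A display from $P_{s-1}$ has the same law under both parameters. Any other display contributes at most $C\delta^2/H$ to the Kullback–Leibler divergence.

Under $\theta^\circ$, pairs outside $P_{s-1}$ have gap at least $c\delta$ before $t_s-\delta$, by Lemma 1(ii). Their exposure up to $t_s+\delta$ is therefore at most $C\mathcal L/\delta+2N\delta$. The chain rule gives

$$\mathrm{KL}(\mathbb P_{\theta^\circ}\|\mathbb P_{\theta'})\le C(\delta\,\mathbb E_{\theta^\circ}\mathcal L+N\delta^3)\le C.$$

Let $\mathcal E$ be the event that $q_s^+$ receives at least half of segment $x(s)$'s exposure in $[t_s+\delta/3,t_s+2\delta/3]$. It is determined by these outcomes and the policy's random seed. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) gives

$$\mathbb P_{\theta^\circ}(\mathcal E^c)+\mathbb P_{\theta'}(\mathcal E)\ge\tfrac12e^{-\mathrm{KL}}\ge c.$$

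In this window, $q_s^+$ has gap at least $c\delta$ under $\theta'$. Every other arm of the segment has gap at least $c\delta$ under $\theta^\circ$. By Lemma 3(a), the segment's exposure is at least $cN\delta$ except with exponentially small probability. Hence $\mathbb E_{\theta^\circ}\mathcal L+\mathbb E_{\theta'}\mathcal L\ge cN\delta^2=cN^{1/3}$.

**Type III.** Draw $\theta$ from the density $\prod_i\rho^{-1}\cos^2\bigl(\pi(\theta_i-\theta_i^\circ)/(2\rho)\bigr)$ on the cube of radius $\rho$. Its Fisher information is $\pi^2\rho^{-2}\mathrm{Id}$, which is $o(\sqrt N)$. Expectations now include this prior. We may assume $\mathbb E\mathcal L\le\Gamma(\theta^\circ)\sqrt N$.

Fix a small $\zeta>0$ such that the windows $W_s=[t_s-\zeta,t_s+\zeta]$ are disjoint and lie in $(0,1)$. Put $\psi_s=t_s(\theta)=t_s+O(\rho)$. Constants below do not depend on $\zeta$, and $N$ is large given $\zeta$.

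*Separating the two costs.* Let $D_1=[0,t_1+\zeta]$ and $D_s=(t_{s-1}+\zeta,t_s+\zeta]$ for $s>1$. Let $X_{s,q}$ be the exposure of $q$ in $D_s$. For $t\in W_s$ and $q$ in segment $x(s)$, define

$$f_s(t,q)=\kappa_s|t-\psi_s|\bigl(\mathbf 1\{q=q_s^+,\,t<\psi_s\}+\mathbf 1\{q\ne q_s^+,\,t>\psi_s\}\bigr),$$

and set $f_s=0$ otherwise. We claim that

$$g_q(t;\theta)\ge(1-C\zeta)\bigl(\gamma_{s,q}+f_s(t,q)\bigr)\qquad(t\in D_s).\tag{8}$$

Lipschitz continuity gives $g_q\ge\gamma_{s,q}-C\zeta$. Since $g_q\ge0$ and the positive $\gamma_{s,q}$ are bounded below, (8) holds when $f_s=0$. For $q=q_s^\pm$, we have $\gamma_{s,q}=0$, and Lemma 1(iii) applies. The segment's other arms have $g_q\ge c$ on $W_s$, so $f_s\le C\zeta g_q$. This proves (8).

*Extracting an estimator.* Let $x=x(s)$ and $A=A_x(t_s+\zeta)$. For each of these $A$ users, put

$$\hat\psi_{s,n}=t_s-\zeta+\bigl|\{t\in W_s:q_n(t)\ne q_s^+\}\bigr|.$$

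The difference $\hat\psi_{s,n}-\psi_s$ is the time in $W_s$ spent off $q_s^+$ after $\psi_s$, minus the time spent on it before $\psi_s$. One of these two sets has measure at least $|\hat\psi_{s,n}-\psi_s|$, and it lies on one side of $\psi_s$. Consequently,

$$\int_{W_s}f_s(t,q_n(t))\,dt\ge\tfrac12\kappa_s(\hat\psi_{s,n}-\psi_s)^2.$$

Let $\hat\psi_s$ be the average of the $\hat\psi_{s,n}$, clipped to the range of $\psi_s$ on the cube. Set $\hat\psi_s=t_s$ if $A=0$. By Jensen's inequality, these integrals sum to at least $\tfrac12\kappa_sA(\hat\psi_s-\psi_s)^2$.

The squared error is at most $C\rho^2$. By Lemma 3(b) and Jensen's inequality over the prior, replacing $A$ with $N\pi_xS_x(t_s+\zeta;\theta)$ changes the expectation by at most $C\rho^2(N^{3/4}+N/H)$. With (8) and Lemma 1(iv), this yields

$$\mathbb E\mathcal L\ge(1-C\zeta)\Bigl[\sum_{s,q}\gamma_{s,q}\mathbb EX_{s,q}+N\sum_sw_s\mathbb E(\hat\psi_s-\psi_s)^2\Bigr]-o(\sqrt N)-O(N/H).\tag{9}$$

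*Bounding the information.* The estimator $\hat\psi_s$ depends only on the random seed and the steps completed by $t_s+\zeta$. The score of these data is a sum of martingale differences, and $p_q(1-p_q)\le\mu_q/H$. Their Fisher information therefore satisfies

$$\mathcal I_s(\theta)\preceq\sum_{r\le s}\sum_q\mathbb E_\theta[X_{r,q}]\,\mu_q(\theta)z_qz_q^\top.$$

With $\bar a_s=\mathbb E\nabla t_s(\theta)$, the van Trees inequality (Gill and Levit 1995) states that

$$\mathbb E(\hat\psi_s-\psi_s)^2\ge\bar a_s^\top\bigl(\mathbb E\mathcal I_s(\theta)+\pi^2\rho^{-2}\mathrm{Id}\bigr)^{-1}\bar a_s.$$

It applies because the outcome space is finite given the seed, the likelihood is smooth, and the prior vanishes on the boundary of the cube.

Set $y_{s,q}=\zeta+\mathbb EX_{s,q}/\sqrt N$. The added $\zeta$ contributes at least $c\zeta\,\mathrm{Id}$ to $I_s(y)$, which absorbs the prior information. Thus the matrix being inverted is at most $(1+\zeta)\sqrt NI_s(y)$. Since $\bar a_s\to a_s$ and $\|I_s(y)^{-1}\|\le C/\zeta$,

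$$\sqrt N\,\mathbb E(\hat\psi_s-\psi_s)^2\ge\frac{a_s^\top I_s(y)^{-1}a_s}{1+\zeta}-o(1).$$

Substitution in (9) gives

$$\mathbb E\mathcal L\ge(1-C\zeta)\bigl(F(y;\theta^\circ)-C\zeta\bigr)\sqrt N-o(\sqrt N)-O(N/H).$$

Finally, $F(y;\theta^\circ)\ge\Gamma(\theta^\circ)$, the supremum dominates the prior average, and $\zeta$ is arbitrary. ∎

## Appendix D. Proof of Propositions

*Proof of Proposition 1.* Use the original coordinates $\theta=(\beta,\alpha)\in\mathbb R^{d+K}$ and put $u_x=\exp(x^\top\beta)$. Then $V_x(t)=W(u_x(1-t))$, where $W(0)=0$ and $W'=\max_k\exp(\alpha_k)(e_k-W)$.

For almost every $\alpha$, these lines have distinct slopes, no two tie at zero, and no three meet at positive height. The function $W$ reaches the crossings at finitely many times $r_i(\alpha)$. Conditions (R1)–(R2) can then fail only if $u_x=r_i$, or if $u_x/u_{x'}=r_i/r_j$ for some $x\ne x'$. The first event is null because adding $b$ to every $\alpha_k$ multiplies $r_i$ by $\exp(-b)$. The second restricts $\beta$ to finitely many hyperplanes.

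Cover the remaining open set by countably many balls from Lemma 1. On each ball, the squared distances from $a_s$ to $L_{s-1}$ and $L_s$ are analytic. Each is identically zero or vanishes only on a relatively closed null set. Hence (R3) holds almost everywhere. ∎

*Proof of Proposition 2.* Finiteness is immediate. Choose $s$ and $b\perp L_s$ with $b^\top a_s=1$. Let $Q$ be the first sum in (2). Only pairs outside $P_s$ contribute to $b^\top I_s(y)b$, and these have $\gamma_{r,q}\ge\gamma_{s,q}>0$ for $r\le s$. So $b^\top I_s(y)b\le CQ$. Cauchy–Schwarz gives $a_s^\top I_s(y)^{-1}a_s\ge1/(CQ)$. Therefore $F\ge Q+c/Q\ge2\sqrt c$. ∎

*Proof of Proposition 3.* Use the linear coordinates $\theta_i=\log\mu_i$, in which the features are unit vectors. If $m=1$, there is no switch and the type is I.

Otherwise, $1-t_s=\int_0^{v_s}dv/\varphi(v)$, where $v_s$ depends only on arms $s$ and $s+1$. Unused arms have zero derivative, and differentiation gives

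$$a_{s,i}=\Delta_i\quad(s+2\le i\le m),\qquad a_{s,s+1}=\Delta_{s+1}-\frac1{\mu_{s+1}-\mu_s}.$$

The space $L_s$ is spanned by arms $1,\dots,s+1$. Thus the type is III exactly when $m\ge3$.

For $m=2$ and $r=\mu_2/\mu_1$, we have

$$(\mu_2-\mu_1)\Delta_2=\Bigl(1-\frac1r\Bigr)\log\frac{e_2(r-1)}{e_1-e_2}.$$

Both factors are positive and strictly increasing in $r$. So $a_{1,2}$ is not locally identically zero. By (R3) it is nonzero, and the type is II.

Program (2) separates across arms. Unused arms contribute zero. For a used arm $i$, exposure is free at switches $s\ge i-1$, so those variance terms vanish in the infimum. For $s\le i-2$, put $Y_s=\sum_{r\le s}y_{r,i}$. The gap $g_i$ decreases until $t_{i-1}$, so $\gamma_{s,i}=g_i(t_s)$. Moreover,

$$\gamma_{s,i}-\gamma_{s+1,i}=(\mu_i-\mu_{s+1})(v_s-v_{s+1}),\qquad\gamma_{i-1,i}=0.$$

Summation by parts gives the stated formula. For $m=3$, minimize over the single variable $Y_1$. ∎

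*Proof of Proposition 4.* First collect a batch of exposure $\ell$ for every pair, showing each user an arm whose batch is incomplete when one exists. A user survives the whole session with probability at least $c$, so this takes $O(\ell)$ users in expectation.

In round $j=1,2,\dots$, fit using the largest batches and show the fitted optimal slates, with switch times rounded to steps. End the round when every pair in these slates has a new batch of exposure $2^j\ell$. There are $O(\log N)$ rounds, and atypical batches contribute $o(1)$ to the regret.

Suppose all earlier batches are typical. Then the slates use exactly the pairs in $P_M$, each for time at least $c$. Every $B$ users give each such pair exposure at least $c$ with probability at least $c$. The round therefore has conditional expected length $O(2^j\ell)$.

Switch times depend only on the rates of pairs in $P_M$, so $a_s\in L_M$ throughout $U$. By Lemmas 1(iii) and 4(c), each user contributes at most $C\chi^2/(2^j\ell)+C/H^2$ to $\mathcal L$, where $\chi$ is fixed at the start of the round. Each round thus costs $O(1)$ in expectation, apart from rounding, which costs $O(N/H^2)$ in total. Sum over rounds and apply Lemma 2, whose proof holds user by user. ∎
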